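# Noise-Free Likelihood Ratio Confidence Sets and Their Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood ratio confidence set is built from a sequence of estimators, and better estimators should give smaller sets. We ask how small the set can be when the estimator is *perfect*. For $d$ Gaussian means and $n$ adaptive observations, the squared radius remains of order $d/n$ with unit weights. The best weights reduce it to order $\sqrt d/n$, and no further. We then remove the obstacle by constructing a replication rule under which the observations in the weighted likelihood ratio may be replaced by the predictions themselves. The resulting sets are valid at all times, and their radius depends on the realized regret of the estimator, with no complexity term. We also determine the exact price. Over all sampling rules and confidence sets, the optimal squared radius around a perfect estimator is $(1+o(1))\sqrt{2/(\pi e)}\,\log(1/\alpha)\log(d)/n$. The same law holds for the class of all bounded functions, with $\log n$ in place of $\log d$. We give applications to nonparametric confidence balls and kernelized bandits.

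## 1 Introduction

Suppose that a query $x$ returns $y=f_{\theta_\star}(x)+\eta$, where $\eta$ is standard normal and independent of the past. Emmenegger, Mutný and Krause (2023), henceforth EMK, study the confidence sets

$$
\mathcal C_t=\{\theta: R_t(\theta)\le 1/\alpha\},\qquad R_t(\theta)=\prod_{s=1}^t\left(\frac{p_{\hat\theta_s}(y_s\mid x_s)}{p_\theta(y_s\mid x_s)}\right)^{w_s}. \tag{1}
$$

The query $x_s$, estimator $\hat\theta_s$ and weight $w_s\in[0,1]$ are chosen before $y_s$ is seen. Theorem 3 of EMK bounds the size of $\mathcal C_t$ by two main terms: the regret $\mathcal R_t=-\log R_t(\theta_\star)$ of the estimators, and an information gain that grows with the dimension.

For the estimators used by EMK, the two terms have the same order. A simulator or a pretrained model, however, may predict much better than anything learned from the current data. How much of this advantage can a confidence set retain, if it must remain valid when the predictions are bad? The cleanest version of the question takes $\hat\theta_s\equiv\theta_\star$.

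To see the difficulty, write $\hat y_s=f_{\hat\theta_s}(x_s)$ and $u_s(\theta)=f_\theta(x_s)-\hat y_s$. Then

$$
\log R_t(\theta)=\sum_{s\le t}\frac{w_s}2u_s(\theta)^2-\sum_{s\le t}w_su_s(\theta)(y_s-\hat y_s). \tag{2}
$$

In a rich model, some distant $\theta$ correlates with the noise well enough for the second sum to cancel the first. We would like to set $y_s=\hat y_s$ in (2). This paper determines what it costs to do so legitimately.

**Contributions.** **Firstly**, we construct an observable event whose likelihood is exactly that of a noise-free observation with weight $w$ (Theorem 1). **Secondly**, we use it to build a confidence sequence whose radius contains no information gain (Theorem 2). **Thirdly**, we determine the limits of (1) over all estimators, weights and designs (Theorem 3). **Finally**, as our main result, we prove that our replication rule is optimal among all methods, including the leading constant (Theorems 4 and 5).

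For $d$ means, a perfect estimator and fixed $\alpha$, the results are as follows. The radius is measured in the root-mean-square norm.

| Method, with its best adaptive design | $n\times$ squared radius |
|---|---|
| Sets (1), weights in $\{0,1\}$ | $\Theta(d)$ |
| Sets (1), weights in $[0,1]$ | $\Theta(\sqrt d)$ |
| Best of all methods, attained by the noise-free ratio | $(1+o(1))\sqrt{2/(\pi e)}\,\log(1/\alpha)\log d$ |

## 2 The Noise-Free Likelihood Method

Let $\varphi_v$ be the $N(0,v)$ density, let $\varphi=\varphi_1$, and let $Z$ be standard normal. Throughout, $\alpha\in(0,1)$ and

$$\kappa=\varphi(1)=(2\pi e)^{-1/2}\approx0.242 .$$

### 2.1 Auditing One Prediction

Fix a query $x$, a prediction $\hat y$ and a weight $w>0$. Repeating the query gives independent residuals $r_k=y_k-\hat y\sim N(u,1)$, where $u$ is the unknown prediction error. Let $\bar r_k$ be the mean of the first $k$ residuals.

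Put $s_k\equiv1$ for integers $0\le k\le w$. For $k>w$, put

$$
\rho_k(z)=\frac{\varphi_{1/w-1/k}(z)}{\varphi_{1/w}(0)},\qquad s_k(z)=(1-\rho_k(z))_+ .
$$

Let $\tilde s_1\equiv 1$ and $\tilde s_k(z)=\mathbb E\, s_{k-1}\big(z+Z/\sqrt{k(k-1)}\big)$ for $k\ge2$.

After its $k$-th observation, the **audit** continues with probability $s_k(\bar r_k)/\tilde s_k(\bar r_k)$ and otherwise stops. Let $\tau\le\infty$ be the number of observations it takes.

**Theorem 1 (Audit).** *The continuation probabilities lie in $[0,1]$. For every $u\in\mathbb R$ and every integer $k>w$,*

$$
\mathbb P_u(\tau<\infty)=e^{-wu^2/2},\qquad \mathbb P_u(k<\tau<\infty)\le\kappa\log\frac{k}{k-w}\le\frac{\kappa w}{k-w}.
$$

**Intuition.** The audit certainly stops when $\rho_k(\bar r_k)\ge1$. For large $k$, this means that the mean residual is within about one standard error of zero. A correct prediction always passes eventually, while a wrong one may drift away for good.

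If we record only that the audit stopped, the likelihood ratio between errors $0$ and $u$ is $e^{wu^2/2}$. This is a factor of (1) with $y$ replaced by $\hat y$. Following the audit of a correct prediction for up to $K$ steps takes about $\kappa w\log K$ observations on average.

### 2.2 The Confidence Sequence

An audit that does not stop must eventually be abandoned. We pay for this by raising the threshold.

> **Algorithm 1: The noise-free confidence sequence.** For rounds $j=1,2,\dots$:
>
> 1. Choose $x_j$, a prediction $\hat y_j$ and $w_j\in(0,1/2]$ from the past. Put $\ell_j(\theta)=\frac{w_j}2(f_\theta(x_j)-\hat y_j)^2$.
> 2. Run the audit. Abandon it if it is still running after an observation $k$ with $k\bar r_k^2>32\log(j+1)$ or $k=(j+1)^2$.
> 3. Let $\mathcal P_j$ be the set of rounds so far whose audits stopped, and let $A_j=j-|\mathcal P_j|$. Report
> $$\tilde{\mathcal C}_j=\{\theta\in\Theta:\tilde R_j(\theta)\le4^{A_j}/\alpha^2\},\qquad \tilde R_j(\theta)=\exp\sum_{i\in\mathcal P_j}\ell_i(\theta).$$

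For a linear model, $\tilde{\mathcal C}_j$ is defined by one convex quadratic constraint. In the next theorem, $\mathcal R_t$ is the regret of EMK evaluated on the first observation of each round.

**Theorem 2.** *For any model $\{f_\theta:\theta\in\Theta\}$ and any choices in step 1, the following hold.*

*(i) With probability at least $1-\alpha$, $\theta_\star\in\tilde{\mathcal C}_t$ for all $t$.*

*(ii) With probability at least $1-2\delta$, for all $t$ we have $A_t\le12\mathcal R_t+25\log(1/\delta)+2$, and every $\theta\in\tilde{\mathcal C}_t$ satisfies*

$$
\sum_{j\in\mathcal P_t}\frac{w_j}2\big(f_\theta(x_j)-f_{\theta_\star}(x_j)\big)^2\le40\mathcal R_t+4\log\frac1\alpha+83\log\frac1\delta+6 .
$$

*(iii) Given the past, round $j$ takes at most $36\log(j+1)$ observations in expectation.*

The algorithm needs no bound on $\mathcal R_t$. We have not optimized these constants.

**Other likelihoods.** The construction has a distribution-free version.

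**Proposition 1.** *There is a randomized stopping rule such that, for any i.i.d. sequence $\xi_k\in[-1,1]$ with mean $u$, we have $\mathbb P(\tau<\infty)=1-u^2$ and $\mathbb P(k<\tau<\infty)\le1/(k-1)$ for $k\ge2$.*

Take $\xi=\xi(y)$ with mean zero under the prediction. Then Theorem 2(i) holds, by the same proof, with $\ell_j(\theta)=-\log(1-(\mathbb E_\theta\xi)^2)$.

For example, in the Weibull model of EMK, a known power $y^b$ is exponential with rate $\exp(x^\top\theta)$. The choice $\xi=2\exp(-y^be^{x^\top\hat\theta})-1$ gives the convex loss $\ell(\theta)=2\log\cosh(x^\top(\theta-\hat\theta)/2)$.

## 3 Theory: The Value of a Perfect Estimator

### 3.1 Limits of Weighted Likelihood Ratios

In the *$d$-armed model*, $\Theta=\mathbb R^d$, the queries are $i\in\{1,\dots,d\}$, and $f_\theta(i)=\theta_i$. Write $\|\theta\|^2=d^{-1}\sum_i\theta_i^2$ and $\operatorname{rad}(\mathcal C)=\sup_{\theta\in\mathcal C}\|\theta-\theta_\star\|$.

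**Theorem 3.** *Let $\alpha\le1/4$. Allow the queries, estimators and weights in (1) to depend on the past and on $\theta_\star$. With probability at least $0.999-2\alpha$,*

$$
\operatorname{rad}(\mathcal C_n)^2\ge\begin{cases}d/(1024\,n)&\text{for weights in }\{0,1\},\\[2pt] \sqrt d/(32\,n)&\text{for weights in }[0,1].\end{cases}
$$

*Conversely, let $\hat\theta_s\equiv\theta_\star$ and let $n$ be large enough in terms of $d$. In each case, suitable queries and weights attain the stated order with probability at least $1/2$, with a constant depending only on $\alpha$.*

EMK introduced weights to limit the effect of early bias. Theorem 3 shows that they have a second use. A stretch of small weights followed by a stretch of large ones can steer the second sum in (2) to nearly zero. The theorem also shows that this gains only a square root.

### 3.2 The Exact Price

Let $\nu$ be a known probability measure on the queries, let $\|\cdot\|$ be the $L^2(\nu)$ norm, and fix a prediction $\hat f$. A **certificate** for a class $\mathcal F$ makes at most $n$ adaptive, possibly randomized queries. It returns $\hat\varepsilon\in[0,\infty]$ such that

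$$\mathbb P_f(\|f-\hat f\|\le\hat\varepsilon)\ge1-\alpha\qquad\text{for all }f\in\mathcal F.$$

Every confidence set gives a certificate, namely its largest distance from $\hat f$. When $\hat f$ is the truth, this is the radius used above. We fix $\alpha$, let $n\to\infty$, and consider two models.

- **(M1)** The $d$-armed model, with $\nu$ uniform, $d\to\infty$ and $n/d\to\infty$. Put $\lambda_n=\log d$.
- **(M2)** The measure $\nu$ is nonatomic, and $\mathcal F$ consists of all measurable $f$ with $|f-\hat f|\le B$, for a fixed $B>0$. Put $\lambda_n=\log n$.

For an integer $a\ge0$, let $\Lambda_\alpha(a)$ solve $\mathbb P(\mathrm{Poi}(\Lambda)\le a)=\alpha$. In particular, $\Lambda_\alpha(0)=\log(1/\alpha)$.

**Theorem 4 (Upper bound).** *In both models there are certificates such that, under $f=\hat f$,*

$$
\frac{n\hat\varepsilon^2}{\lambda_n}\longrightarrow2\kappa\log\frac1\alpha=\sqrt{\frac2{\pi e}}\,\log\frac1\alpha\qquad\text{in probability.}
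$$

*In (M2), the same certificates have the following behavior under any sequence $f_n\in\mathcal F$. Put $\mu_n=n\|f_n-\hat f\|^2/(2\kappa\log n)$.*

*(i) If $\mu_n\to\mu<\infty$, then $n\hat\varepsilon^2/(2\kappa\log n)$ converges in law to $\Lambda_\alpha(\mathrm{Poi}(\mu))$.*

*(ii) If $\mu_n\to\infty$, then $\hat\varepsilon/\|f_n-\hat f\|\to1$ in probability.*

The certificates start many audits, advance them in turn, and count those still running when the budget is spent. Their coverage is non-asymptotic.

**Theorem 5 (Lower bound).** *In either model, if $0<c<2\kappa\log(1/\alpha)$, every sequence of certificates satisfies*

$$\limsup_{n\to\infty}\ \mathbb P_{\hat f}\big(n\hat\varepsilon^2\le c\lambda_n\big)<1 .$$

The logarithm counts scales. An error of a given norm may be small and widespread, or large and rare, and all of these possibilities must be excluded. The proof bounds the evidence that one observation can supply, summed over all scales. There the constant arises as $\kappa=\max_z z\varphi(z)$, and the maximizer $z=1$ is the one-standard-error boundary of the audit.

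## 4 Application: Confidence Balls and Kernelized Bandits

**Confidence balls.** With one observation at each of $n$ fixed points, a confidence ball valid for all mean vectors has radius at least of order $n^{-1/4}$, however accurate its center (Li, 1989). With replication, the radius can follow the actual error down to the scale of Theorem 5.

**Corollary 1.** *Let $\nu$ be nonatomic, and let $\hat f$ be any $[-1,1]$-valued estimator computed from earlier data. With $n$ further queries, one obtains a ball around $\hat f$ that covers every measurable $f$ with $|f|\le1$ with probability at least $1-\alpha$. Its radius is*

$$\hat\varepsilon=(1+o_P(1))\|\hat f-f\|+O_P\big(\sqrt{\log n/n}\big).$$

Thus the ball inherits every convergence rate of $\hat f$ that is slower than $\sqrt{\log n/n}$, while its coverage requires no smoothness.

**Kernelized bandits.** Let $\mathcal X$ be a finite subset of the unit ball of a Hilbert space. Let $f_\theta(x)=\langle x,\theta\rangle$, and let $\Theta$ be the ball of radius $B$. Write $\gamma_T=\max_{x_1,\dots,x_T}\log\det(I+\sum_jx_jx_j^\top)$.

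Run Algorithm 1 with $w_j=1/2$, $\alpha=1/T$ and any bounded predictions. Choose $x_j$ to maximize $\sup_{\theta\in\tilde{\mathcal C}_{j-1}}\langle x,\theta\rangle$, arbitrarily if the set is empty.

**Corollary 2.** *For $T\ge2$, the expected pseudo-regret of all pulls in the first $T$ rounds is at most*

$$C\log T\,\Big(\sqrt{T\gamma_T\,(\mathbb E\mathcal R_T+B^2+\log T)}+B(1+\mathbb E\mathcal R_T)\Big)$$

*for an absolute constant $C$.*

The corresponding bound of EMK has order $\gamma_T\sqrt T$. Here one factor of $\gamma_T$ under the root is replaced by the regret of the estimator, which need not be known.

## 5 Related Work and Conclusion

**Related Work.** Wasserman et al. (2020) compute a squared radius of order $d/n$ for the split likelihood ratio. After EMK, Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025) sharpened likelihood-based sets using mixtures and regret bounds. The lower bounds in Theorem 3 allow any predictive density in the numerator, so they cover mixtures too. Online-to-confidence conversions (Abbasi-Yadkori et al., 2012) avoid the information gain but require a known regret bound. Jin et al. (2024) handle an unknown bound in bandits by randomizing the radius, without certifying it.

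For designs that do not react to the data, the limits of confidence balls are described by Li (1989), Baraud (2004) and Robins and van der Vaart (2006). In the $d$-armed model, their chi-square approach gives a squared radius of order $\sqrt d/n$. Maiti et al. (2026) use adaptivity to estimate a Euclidean norm when arbitrary unit vectors can be queried. Our models allow only point evaluations.

The closest ideas are the work investment strategy of Levin (1987) and the precision sampling of Andoni et al. (2011). Both examine about a $1/k$ fraction of the items with effort $k$. Andoni et al. also prove a logarithmic lower bound in their model, where errors are adversarial. Combined with a test at each level, these ideas suggest a squared radius of $\mathrm{polylog}(n)/n$, and the insight that replication helps should be credited to them. To our knowledge, the exact likelihood in Theorem 1, the single logarithm under Gaussian noise, its constant and the matching lower bound are new, as is Theorem 3.

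The audit borrows the reverse-martingale technique for Bernoulli factories of Łatuszyński et al. (2011). It is a discrete relative of the method of images (Lerche, 1986). The special role of the boundary $\sqrt k$ appears in Breiman (1967). Advancing the surviving audits in sweeps resembles sequential thresholding (Malloy and Nowak, 2011).

**Conclusion.** A perfect estimator leaves weighted likelihood ratio sets with a polynomial dependence on the dimension. Replication reduces this to a logarithm, and the audit does so at the smallest possible asymptotic cost. The method needs repeatable queries, and the sharp constant is proved for Gaussian noise of known variance. We have not determined the constant for other likelihoods.

## A Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1 (Audit)

Given $\bar r_k$, the previous mean $\bar r_{k-1}$ is normal with mean $\bar r_k$ and variance $\frac1{k-1}-\frac1k$, whatever the value of $u$. Hence $\tilde s_k(\bar r_k)=\mathbb E[s_{k-1}(\bar r_{k-1})\mid\bar r_k]>0$.

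If $k-1>w$, Gaussian convolution gives $\mathbb E[\rho_{k-1}(\bar r_{k-1})\mid\bar r_k]=\rho_k(\bar r_k)$, so $\tilde s_k\ge s_k$ by Jensen's inequality. If $k-1\le w$, then $\tilde s_k=1\ge s_k$. The rule is therefore well defined.

We claim that

$$\mathbb P_u(\tau>k\mid\bar r_k)=s_k(\bar r_k). \tag{3}$$

This holds for $k=1$. Suppose it holds for $k-1$. Since $r_k$ is independent of the past, $\mathbb P_u(\tau>k-1\mid\bar r_{k-1},r_k)=s_{k-1}(\bar r_{k-1})$. Thus $\mathbb P_u(\tau>k-1\mid\bar r_k)=\tilde s_k(\bar r_k)$. Multiplying by the continuation probability proves (3).

Let $k>w$. Another convolution gives $\mathbb E_u\rho_k(\bar r_k)=\varphi_{1/w}(u)/\varphi_{1/w}(0)=e^{-wu^2/2}$. By (3),

$$\mathbb P_u(\tau>k)=1-e^{-wu^2/2}+\mathbb E_u(\rho_k(\bar r_k)-1)_+ . \tag{4}$$

The function $(\rho_k-1)_+$ is even and nonincreasing in $|z|$, so the last term is largest at $u=0$.

Put $v_1=(k-w)/k^2$ and $v_2=1/k$, so that $\rho_k\varphi_{v_2}=\varphi_{v_1}$. We have $\partial_v\varphi_v(z)=(z^2/v-1)\varphi_v(z)/(2v)$ and $\mathbb E(1-Z^2)_+=[z\varphi(z)]_{-1}^1=2\kappa$. Therefore

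$$
\mathbb E_0(\rho_k(\bar r_k)-1)_+=\int(\varphi_{v_1}-\varphi_{v_2})_+\le\int_{v_1}^{v_2}\frac{2\kappa}{2v}\,dv=\kappa\log\frac k{k-w}.
$$

Letting $k\to\infty$ in (4) gives $\mathbb P_u(\tau=\infty)=1-e^{-wu^2/2}$. The last term of (4) is then $\mathbb P_u(k<\tau<\infty)$, which we have just bounded. ∎

### A.2 Proof of Proposition 1

Put $s_0=s_1=1$. For $k\ge2$, put $s_k=(U_k)_+$, where

$$U_k=\frac{(\sum_{i\le k}\xi_i)^2-\sum_{i\le k}\xi_i^2}{k(k-1)}\in\Big[-\frac1{k-1},\,1\Big],\qquad \mathbb EU_k=u^2 .$$

Let $\tilde s_k$ be the average of $s_{k-1}$ over the $k$ leave-one-out samples. For $k\ge3$, $U_k$ is the corresponding average of $U_{k-1}$. Hence $\tilde s_k\ge s_k$ for all $k$. Continue with probability $s_k/\tilde s_k$, where $0/0=0$.

The induction for (3), conditioning now on the unordered sample, gives $\mathbb P(\tau>k)=\mathbb Es_k=u^2+\mathbb E(-U_k)_+$ for $k\ge2$. The last term is at most $1/(k-1)$, and both claims follow. ∎

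### A.3 Proof of Theorem 2 (Coverage, Size and Cost)

Condition on the past of round $j$. Write $u$ for its prediction error, $w=w_j$, $\ell=wu^2/2$, $K=(j+1)^2$ and $h=16\log K$. Since $w\le1/2$, Theorem 1 gives

$$\mathbb P(\tau=\infty)\le\ell,\qquad\mathbb P(k<\tau<\infty)\le\frac w{2k}\quad(k\ge1). \tag{5}$$

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

*(i)* The audit stops before it is abandoned with some probability $q\le p:=e^{-\ell}$. The process $2^{-A_t}\tilde R_t(\theta_\star)^{1/2}$ is therefore multiplied by a factor with mean

$$qp^{-1/2}+\frac{1-q}2\le\sqrt p+\frac{1-p}2\le1 .$$

Ville's inequality gives coverage.

*(ii)* Let $\pi_j$ be the conditional probability of abandonment. If $|u|>1$, then $\pi_j\le\mathbb P(\tau>1)\le\ell+w/2\le2\ell$.

If $|u|\le1$, put $k_0=\min(K,\lfloor u^{-2}\rfloor)$, so that $1/k_0\le1/K+2u^2$. Abandonment requires $\tau>k_0$, or $k\bar r_k^2>h$ for some $k\le k_0$. For each such $k$, the latter event has probability at most $\mathbb P(|Z|>\sqrt h-1)\le e^{-h/8}=K^{-2}$. By (5), in both cases,

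$$\pi_j\le3\ell+\frac5{4K}.$$

With $\mathcal E_t=\sum_{j\le t}\ell_j(\theta_\star)$, summing gives

$$\sum_{j\le t}\pi_j\le3\mathcal E_t+1. \tag{6}$$

The process $\exp(A_t-2\sum_{j\le t}\pi_j)$ is a supermartingale. So is $\exp(\mathcal E_t/4-\mathcal R_t/2)$, because the increment of $\mathcal R_t$ is $\ell+wu\eta$ and $w\le1$. With probability at least $1-2\delta$, for all $t$,

$$A_t\le6\mathcal E_t+2+\log(1/\delta),\qquad\mathcal E_t\le2\mathcal R_t+4\log(1/\delta).$$

For $\theta\in\tilde{\mathcal C}_t$, the sum in (ii) is at most

$$2\log\tilde R_t(\theta)+2\mathcal E_t\le4\log(1/\alpha)+3A_t+2\mathcal E_t.$$

Substitution proves both claims.

*(iii)* For $1\le k<K$, the round can last beyond observation $k$ only in two ways.

- We may have $k<\tau<\infty$. By (5), these probabilities sum to at most $(1+\log K)/4$.
- We may have $\tau=\infty$ and $k\bar r_k^2\le h$. The indices with $ku^2\le4h$ contribute at most $2wh\le h$, by (5). Each remaining index contributes at most $e^{-h/2}\le1/K$.

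Including the first observation, the expected length is at most $2.25+16.25\log K\le36\log(j+1)$. ∎

## B Proof of Theorem 3 (Limits of Weighted Likelihood Ratios)

For arm $i$, let $W_i$, $V_i$ and $M_i$ be the sums of $w_s$, $w_s^2$ and $w_s\eta_s$ over its pulls. Put $W_{\min}=\min_iW_i$ and $Q=\sum_iM_i^2/W_i$, with $0/0=0$. Completing the square shows that $\theta_\star+\Delta\in\mathcal C_n$ if and only if

$$\sum_iW_i(\Delta_i-M_i/W_i)^2\le Q+2\log\frac1{\alpha R_n(\theta_\star)}. \tag{7}$$

**Lower bounds.** For any predictive density in the numerator, Jensen's inequality gives $\mathbb ER_n(\theta_\star)\le1$. With probability at least $1-2\alpha$, the right side of (7) is therefore at least $Q+1$. On this event,

$$\operatorname{rad}(\mathcal C_n)^2\ge\frac{Q+1}{d\,W_{\min}}. \tag{8}$$

Let $q=1$ for weights in $\{0,1\}$, and $q=2$ otherwise. Fix $\epsilon>0$ and put $v=\epsilon^qn/(2d)$. If $W_{\min}\ge\epsilon n/d$, then at least $d/2$ arms have $V_i\ge v$. For $q=1$, this holds because $V_i=W_i$. For $q=2$, at least $d/2$ arms are pulled at most $2n/d$ times, and Cauchy–Schwarz applies to each of them.

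Using the values of $M_i$ and $V_i$ at time $s$, define

$$\Phi_s=\sum_i\mathbb E_Z\Big|M_i+Z\sqrt{(v-V_i)_+}\Big|.$$

Since $w^2+(v-V-w^2)_+\ge(v-V)_+$, this is a submartingale. Given the past, $\Phi_s$ is a $1$-Lipschitz function of $\eta_s$. Gaussian concentration, applied at each step, gives $\mathbb P(\Phi_n\le\Phi_0-a)\le e^{-a^2/(2n)}$. Moreover,

$$\Phi_n-\Phi_0\le\sum_i|M_i|-\sqrt{2v/\pi}\;\#\{i:V_i\ge v\}.$$

Take $a=\sqrt{\epsilon^qdn}/8$, and note that $\frac d2\sqrt{2v/\pi}\ge2a$. Also $(\sum_i|M_i|)^2\le nQ$. Outside an event of probability $\exp(-\epsilon^qd/128)$, we conclude that

$$W_{\min}\ge\epsilon n/d\quad\Longrightarrow\quad Q\ge\epsilon^qd/64 .$$

Apply this with $\epsilon_l=2^l(1024/d)^{1/q}$ for $l=0,1,\dots$. The exceptional probabilities sum to less than $0.001$.

If $W_{\min}<\epsilon_0n/d$, the right side of (8) is at least $1/(\epsilon_0n)$. Otherwise $\epsilon_l\le dW_{\min}/n<2\epsilon_l$ for some $l$. Then $Q\ge16\cdot2^{ql}$, which gives the same bound. Finally, $1/\epsilon_0=(d/1024)^{1/q}$.

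**Upper bounds.** Now $R_n(\theta_\star)=1$, so (7) gives

$$\operatorname{rad}(\mathcal C_n)^2\le\frac{4(Q+2\log(1/\alpha))}{dW_{\min}}.$$

With unit weights and equal allocation, $Q\sim\chi^2_d$, which gives order $d/n$.

For general weights, first pull every arm $\lfloor n/(2d)\rfloor$ times with weight $1/(20\sqrt d)$. Let $S=\sum_i|M_i|$ at this time. Since $\mathbb ES\le\sqrt{n/2}/20$, we have $S\le\frac14\sqrt{n/2}$ with probability at least $0.8$.

Next, pull each arm in turn with weight $1$ until its $M_i$ changes sign. Give any remaining pulls weight $0$. During this second phase, the variables $-\operatorname{sign}(M_i)\eta_s$ are the steps of a standard Gaussian random walk, which we extend beyond the phase with independent steps. Until the phase ends, the walk stays below $S+d\max_s|\eta_s|$.

Fix $d$ and let $n\to\infty$. Then $\max_s|\eta_s|=O_P(\sqrt{\log n})$. The walk exceeds $0.3\sqrt{n/2}$ within $n/2$ steps with probability tending to $\mathbb P(|Z|>0.3)>0.76$. So the phase ends in time with probability at least $0.56-o(1)$.

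In that case $|M_i|\le\max_s|\eta_s|$ for all $i$, so $Q=o_P(1)$. Since $dW_{\min}\ge(1-o(1))\,n/(40\sqrt d)$, the claim follows. ∎

## C Proof of Theorem 4 (Upper Bound)

Start $J$ audits with weight $w$, and put $m=wJ$. In each sweep, give one observation to every audit that is still running. Let $A$ be the number still running when $n$ observations have been spent, with $A=0$ if all stop earlier.

For the analysis, give every audit its own infinite sequence of observations. Then its length $\tau_j$ is defined regardless of the budget, and $A\ge A_\infty:=\#\{j:\tau_j=\infty\}$.

**Lemma 1 (Budget).** *Suppose that the errors of the audited predictions are i.i.d., that $J\to\infty$, and that*

$$\frac{n-\kappa m\log J}{J+m\sqrt{\log J}}\to\infty .$$

*Then $A-A_\infty=o_P(1+\mathbb EA_\infty)$.*

*Proof.* Put $a=\mathbb EA_\infty\le J$, $g=\sqrt{\log J}$ and $K=\lceil2w+mg/(1+a)\rceil$. By Theorem 1,

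$$\mathbb E\,\#\{j:K<\tau_j<\infty\}\le\frac{\kappa m}{K-w}\le\frac{1+a}g .$$

It therefore suffices to show that $K$ sweeps fit in the budget with probability tending to one.

The infinite audits cost $KA_\infty$, which has mean at most $2m+J+mg$. For the others, let $N_j=\min(\tau_j,K)\mathbf 1\{\tau_j<\infty\}$.

Define $b(k)=1$ for $k\le2w$ and $b(k)=\kappa w/(k-w)$ for $k>2w$. This function is nonincreasing, bounds $\mathbb P(k<\tau_j<\infty)$, and satisfies $kb(k)\le2w$. Since $K-1\le2w+mg$,

$$\mathbb EN_j\le1+\int_0^{2w+mg}b(k)\,dk=1+2w+\kappa w\log(1+Jg),$$

$$\mathbb EN_j^2\le1+\sum_{k=1}^{K-1}3kb(k)\le1+6w(2w+mg).$$

The $N_j$ are independent. By the inequalities of Chebyshev and Markov, $K$ sweeps cost at most $\kappa m\log J+O_P(J+mg)$. ∎

**Model (M1).** Audit each arm once, so that $J=d$. Choose $w$ so that

$$m=\frac{(1-\epsilon)n}{\kappa\log d},\qquad\epsilon=\sqrt{d/n}+(\log d)^{-1/4}.$$

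Return $\hat\varepsilon^2=2\log(1/\alpha)/m$ if $A=0$, and $\hat\varepsilon=\infty$ otherwise. When $A=0$, the reported ball is the set on which the noise-free ratio is at most $1/\alpha$.

By Theorem 1, $\mathbb P_f(A=0)\le\exp(-m\|f-\hat f\|^2/2)$, so this is a certificate. Under $f=\hat f$ we have $A_\infty=0$, and Lemma 1 gives $\mathbb P(A=0)\to1$.

**Model (M2).** Write $\lambda=\log n$, and take

$$w=\lambda^{-1/2},\qquad J=\Big\lfloor\frac{(1-\lambda^{-1/4})\,n}{\kappa w\lambda}\Big\rfloor .$$

Audit $\hat f$ at $J$ independent draws from $\nu$. For large $n$, the numerator in Lemma 1 is at least $n\lambda^{-1/4}$ and the denominator is $O(n\lambda^{-1/2})$, so the lemma applies.

By Theorem 1, $A_\infty\sim\mathrm{Bin}(J,p)$ with $p=\int(1-e^{-w(f-\hat f)^2/2})\,d\nu$. From $x/(1+x)\le1-e^{-x}\le x$, we obtain

$$\frac2w\,p\le\|f-\hat f\|^2\le\Big(\frac2w+B^2\Big)p. \tag{9}$$

Let $\bar p(a)=\sup\{p':\mathbb P(\mathrm{Bin}(J,p')\le a)\ge\alpha\}$ be the Clopper–Pearson upper limit. Return

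$$\hat\varepsilon^2=(2/w+B^2)\,\bar p(A).$$

Since $\bar p$ is nondecreasing and $A\ge A_\infty$, (9) shows that this is a certificate. Since $w\to0$ and $m\sim n/(\kappa\log n)$,

$$\frac{n\hat\varepsilon^2}{2\kappa\log n}=(1+o(1))J\bar p(A),\qquad Jp=(1+o(1))\mu_n .$$

Suppose that $\mu_n\to\mu<\infty$. Then $A_\infty$ converges in law to $\mathrm{Poi}(\mu)$, and $\mathbb P(A=A_\infty)\to1$ by Lemma 1. Also $J\bar p(a)\to\Lambda_\alpha(a)$ for each fixed $a$. This proves (i), including the case $f=\hat f$.

Suppose that $\mu_n\to\infty$. Then $A/\mu_n\to1$ in probability, by Lemma 1 and Chebyshev's inequality. Chebyshev's inequality also gives $J\bar p(a)=a+O(1+\sqrt a)$, with a constant depending only on $\alpha$. This proves (ii). ∎

## D Proof of Theorem 5 (Lower Bound)

**Proof sketch.** We hide errors of size $u$ in a fraction $\epsilon^2/u^2$ of the domain. We then integrate the Kullback–Leibler divergence to this alternative over $\log u$. The integral is dominated by a potential that grows by at most one per observation, in expectation. Some scale $u$ must therefore have received little evidence.

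### D.1 Technical Lemmas

Put $G(z)=0$ for $|z|\le1$, and otherwise

$$G(z)=2(z^2-1)\int_1^{|z|}\frac{\kappa-s\varphi(s)}{\varphi(s)(s^2-1)^2}\,ds .$$

**Lemma 2 (Potential).** *We have $G\ge0$ and $G(z)\sim2\kappa/(|z|^3\varphi(z))$ as $|z|\to\infty$. Suppose that at most $n$ independent standard normal observations are assigned to cells, each before it is seen. If cell $i$ receives $t_i$ observations with sum $S_i$, then*

$$\mathbb E\sum_{i:t_i>0}t_i\,G(S_i/\sqrt{t_i})\le n .$$

*Proof.* The function $s\varphi(s)$ attains its maximum $\kappa$ at $s=1$. The integrand is therefore nonnegative and extends smoothly to $s=1$. It follows that $G\ge0$, that $G$ is $C^1$, and that $G'$ is locally Lipschitz. The asymptotic formula follows from l'Hôpital's rule.

For $z>1$, the definition gives

$$\varphi(z)\big[(z^2-1)G'(z)-2zG(z)\big]=2(\kappa-z\varphi(z)).$$

Differentiating and dividing by $(z^2-1)\varphi(z)$ yields $G''-zG'+2G=2$. Hence $\Psi(t,y)=tG(y/\sqrt t)$ satisfies

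$$(\partial_t+\tfrac12\partial_y^2)\Psi=\mathbf 1\{y^2>t\}\le1\qquad(t>0,\ y^2\ne t).$$

Itô's formula applies because $G'$ is locally Lipschitz. Since $\Psi\ge0$, localization and Fatou's lemma give

$$\mathbb E\Psi(t+1,y+Z)\le\Psi(t,y)+1\qquad(t>0).$$

Take $y=0$ and let $t\downarrow0$. By Fatou's lemma, the inequality also holds at $(0,0)$, with $\Psi(0,0)=0$. So each observation increases $\sum_i\Psi(t_i,S_i)$ by at most one in conditional expectation. ∎

Next, define $L_v(z)=\cosh(vz)e^{-v^2/2}$ and

$$F_p(z)=\int_0^\infty\min\big\{p(L_v(z)-1)^2,\ |L_v(z)-1|\big\}\frac{dv}{v^3}.$$

**Lemma 3 (Domination).** *For every $\delta>0$, there is $p_0\in(0,1/2]$ such that $F_{p_0}\le(\frac1{4\kappa}+\delta)G+\delta$ on $\mathbb R$.*

*Proof.* Both functions are even. Let $z\ge1$. For $v\le1/z$, we have $|L_v(z)-1|\le v^2z^2$. For all $v$, we have $|L_v(z)-1|\le1+\varphi(v-z)/(2\varphi(z))$. Splitting the integral at $1/z$ gives

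$$F_1(z)\le z^2+\frac1{2\varphi(z)}\int_{1/z}^\infty\frac{\varphi(v-z)}{v^3}\,dv .$$

As $z\to\infty$, the range $v\le z/2$ contributes at most $z^2\varphi(z/2)=o(z^{-3})$ to the last integral. The rest is $(1+o(1))z^{-3}$, by dominated convergence. Thus $\limsup_{|z|\to\infty}F_1(z)/G(z)\le1/(4\kappa)$, by Lemma 2.

Since $F_p\le F_1$ for $p\le1$, the claim holds for $|z|\ge z_0$, where $z_0\ge1$ depends only on $\delta$.

For $|z|\le z_0$, we have $|L_v(z)-1|\le v^2z_0^2$ when $v\le1/z_0$, and $|L_v(z)-1|\le e^{z_0^2/2}$ for all $v$. Hence $F_p(z)\le p\,C(z_0)$ on this range, which is at most $\delta$ for small $p$. ∎

### D.2 Proof of Theorem 5

By subtracting $\hat f$ from the observations, we may assume that $\hat f=0$. Let $E=\{n\hat\varepsilon^2\le c\lambda_n\}$, and suppose that $\mathbb P_0(E)\to1$ along a subsequence. Fix $\delta>0$, take $p_0$ from Lemma 3, and put

$$\epsilon^2=(1+\delta)c\lambda_n/n,\qquad u_0=\epsilon/\sqrt{p_0}.$$

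We split the domain into $D$ cells of equal mass and choose a largest scale $u_1$.

- In (M1), the cells are the $D=d$ arms, and $u_1=\epsilon\sqrt{d/\log d}$.
- In (M2), we take $D=n$ and $u_1=B$.

In both cases, $\log(u_1/u_0)\sim\lambda_n/2$ and $D\epsilon^2/u_1^2\to\infty$.

**Every scale needs evidence.** For $u\in[u_0,u_1]$, put $p=\epsilon^2/u^2\le p_0$. Draw $f$ by giving each cell, independently, the value $u$ or $-u$ with probability $p/2$ each, and the value $0$ otherwise. Let $\mathbb Q_u$ be the resulting law of the queries, observations and output.

We have $\|f\|^2=u^2\,\mathrm{Bin}(D,p)/D$. By Chebyshev's inequality, this exceeds $c\lambda_n/n$ with probability $1-o(1)$, uniformly in $u$. Coverage therefore gives $\mathbb Q_u(E)\le\alpha+o(1)$. By the data processing inequality,

$$\inf_{u\in[u_0,u_1]}\mathrm{KL}(\mathbb P_0\|\mathbb Q_u)\ge\log(1/\alpha)-o(1). \tag{10}$$

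**The total evidence is limited.** Let $z_i=S_i/\sqrt{t_i}$, with $z_i=0$ if $t_i=0$. Put $X_i=L_{u\sqrt{t_i}}(z_i)-1$. The sampling rule cancels from the likelihood ratio, so

$$\frac{d\mathbb Q_u}{d\mathbb P_0}=\prod_i(1+pX_i).$$

Each $1+X_i$ is itself a likelihood ratio, so $\mathbb E_0X_i=0$. For $x\ge-1/2$, we have $x-\log(1+x)\le\min(x^2,|x|)$. Therefore

$$
\mathrm{KL}(\mathbb P_0\|\mathbb Q_u)=\sum_i\mathbb E_0\big[pX_i-\log(1+pX_i)\big]\le\frac{\epsilon^2}{u^2}\sum_i\mathbb E_0\min(p_0X_i^2,|X_i|).
$$

Integrate against $du/u$, and substitute $v=u\sqrt{t_i}$ in the $i$-th term. Lemmas 2 and 3 give

$$
\int_{u_0}^{u_1}\mathrm{KL}(\mathbb P_0\|\mathbb Q_u)\frac{du}u\le\epsilon^2\,\mathbb E_0\sum_it_iF_{p_0}(z_i)\le\Big(\frac1{4\kappa}+2\delta\Big)\epsilon^2n. \tag{11}
$$

Compare (10) with (11), divide by $\lambda_n$, and let $n\to\infty$. This gives

$$\frac12\log\frac1\alpha\le\Big(\frac1{4\kappa}+2\delta\Big)(1+\delta)c .$$

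Letting $\delta\downarrow0$ yields $c\ge2\kappa\log(1/\alpha)$, a contradiction. ∎

## E Proofs of the Applications

**Proof of Corollary 1.** Condition on the earlier data, and use the certificate for (M2) with $B=2$. Its law depends on $f$ and $\hat f$ only through $f-\hat f$. Every sequence of such differences has a subsequence to which part (i) or part (ii) of Theorem 4 applies. The stated expansion therefore holds uniformly over these differences, and hence also unconditionally. ∎

**Proof of Corollary 2.** Let $\Delta_j\le2B$ be the gap of $x_j$. By Theorem 2(iii), the expected pseudo-regret is at most $36\log(T+1)\,\mathbb E\sum_{j\le T}\Delta_j$.

Put $\mathbf V_j=I+\sum_{i\in\mathcal P_j}x_ix_i^\top$ and $\beta=2\log T+A_T\log4$. For $j\le T$, any two points of $\tilde{\mathcal C}_j$ are at squared $\mathbf V_j$-distance at most $16\beta+4B^2$. On the coverage event, optimism gives

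$$\Delta_j\le\sqrt{16\beta+4B^2}\;\|x_j\|_{\mathbf V_{j-1}^{-1}}.$$

For vectors of norm at most one, the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives

$$\sum_{j\in\mathcal P_T}\|x_j\|_{\mathbf V_{j-1}^{-1}}^2\le2\log\det\mathbf V_T\le2\gamma_T.$$

Bound the gap of each abandoned round by $2B$, and recall that coverage fails with probability at most $1/T$. The Cauchy–Schwarz and Jensen inequalities yield

$$\mathbb E\sum_{j\le T}\Delta_j\le\sqrt{2T\gamma_T(16\,\mathbb E\beta+4B^2)}+2B(1+\mathbb EA_T).$$

Finally, (6) gives $\mathbb EA_T\le3\,\mathbb E\mathcal E_T+1=3\,\mathbb E\mathcal R_T+1$. ∎
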